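# An Asymptotically Exact de Finetti Theorem for Tyler-Whitened Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical symmetry can be tested by whitening $n$ observations in $\mathbb R^p$ with Tyler's estimator and checking their directions for uniformity. These directions are exchangeable but dependent, and Soloveychik's analysis of such a test compares them with an i.i.d. sample. We determine how far this comparison can be taken in total variation. For centered elliptical data with $n>p\ge2$ and $n\to\infty$, the distance from the law of $k$ whitened directions to the nearest mixture of i.i.d. laws tends to zero if and only if $k\min(k,p)=o(n)$. We also compute the limit of this distance, in fixed and in growing dimension. For $k=o(p)$ it equals the worst case over all exchangeable sequences. For $k/p\to\infty$, no mixture improves asymptotically on the uniform law. In between there is an explicit Gaussian–Poisson transition, and on part of it the optimum is attained by resampling from a whitened sample larger than the given one.

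## I. Introduction

A goodness-of-fit test with nuisance parameters is usually applied to residuals, while the theory behind it is written for independent observations. For elliptical symmetry, the nuisance parameter is the scatter matrix. Soloveychik [1] removes it with Tyler's estimator and applies the Ajne and Giné statistics to the resulting unit vectors. In fixed dimension, he shows that each of these vectors converges to a uniform one and that their sum obeys the usual central limit theorem. He also observes that they form a non-extendable exchangeable sequence, and proposes de Finetti's theory as a general framework for their analysis.

This raises a quantitative question. How many of the whitened vectors can be treated as i.i.d., or as i.i.d. given a latent variable, by all statistics at once? A lower bound has to exclude every mixing measure, including measures on singular laws and laws built from the data.

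### A. Finite de Finetti Theorems

Any $k$ out of $n$ exchangeable variables are within total variation distance $1-\prod_{i<k}(1-i/n)$ of a mixture of i.i.d. laws. This is sharp for an urn with $n$ distinct balls [2], [3]. On a fixed finite alphabet, $k=o(n)$ suffices for the distance to vanish [3], [4]. Han and Niles-Weed [5] obtain the same range for exchangeable variables observed through suitable independent noise. Diaconis and Freedman [6] find exact asymptotics for a sample from an exponential family conditioned on its sum, including the case where $k/n$ has a positive limit. Our fixed-dimensional theorem is an analog of theirs.

### B. Covariance Estimation and Whitening

Whitening Gaussian data by the sample covariance produces a rescaled block of a Haar orthogonal matrix. Following [7] and [8], Jiang and Ma [9] and Stewart [10] showed that a $k\times p$ block is asymptotically Gaussian when $kp=o(n)$, and this order is sharp [9]. These are the closest results in growing dimension. They use the explicit density of the block, and their lower bounds concern one prescribed product law.

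Tyler's estimator [11] is defined only implicitly. Its high-dimensional theory [12]–[14] controls the estimator in matrix norms. Such bounds place each whitened vector near a uniform one, but do not control their joint law in total variation.

### C. Our Approach and Contribution

We find the limit of the distance from $k$ Tyler-whitened directions to the set of all i.i.d. mixtures, under the null hypothesis. To our knowledge, neither its threshold nor its limit was known.

There are two main ingredients. When $k$ is at least of order $p$ and $kp=O(n-k)$, we show that the dependence is asymptotically an exponential tilt by the frame potential. This is the quantity to which [1] traces the reduced size of the Giné statistic. We then bound how well an arbitrary i.i.d. sample can imitate this tilt. The resulting lower bound is attained by explicit mixtures.

Sections II and III give the setup and the problem. Section IV states the auxiliary results, and Section V derives the main theorems. Section VI compares the optimal mixture with the two standard ones, and Section VII concludes. The auxiliary results are proved in the Appendix.

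## II. Notation and Setup

Let $n>p\ge2$ and $1\le k\le n$. Let $w_1,\dots,w_n$ be i.i.d. from the uniform law $\sigma$ on $\mathbb S^{p-1}$. The directions of a centered elliptical sample with scatter $\Omega\succ0$ and no atom at the origin can be written as $x_i=\Omega^{1/2}w_i/\|\Omega^{1/2}w_i\|$. Tyler's estimator and the whitened directions are defined by
$$
T=\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top T^{-1}x_i},\qquad \operatorname{tr}T=p,\qquad t_i=\frac{T^{-1/2}x_i}{\|T^{-1/2}x_i\|}.
$$
The estimator exists and is unique for samples in general position [11], [15].

Let $T_w$ be the estimator computed from the $w_i$. By equivariance, the $t_i$ are obtained from the whitened $w_i$ by applying the orthogonal matrix
$$
(\Omega^{1/2}T_w\Omega^{1/2})^{-1/2}\,\Omega^{1/2}T_w^{1/2}. \tag{1}
$$
In particular, the law of their inner products does not depend on $\Omega$.

Let $\mathbb V$ be the space of traceless symmetric $p\times p$ matrices with the Frobenius inner product. Its dimension is $d=(p-1)(p+2)/2$. For unit vectors, put
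$$
q(x)=xx^\top-I/p,\qquad g(x,y)=\langle q(x),q(y)\rangle=(x^\top y)^2-1/p .
$$
Under $\sigma$, the matrix $q$ has mean zero and covariance $\frac{2}{p(p+2)}\mathrm{Id}$. For a $k$-tuple of unit vectors $y_1,\dots,y_k$, define
$$
Q_k=\sum_{i\le k}q(y_i),\qquad W=\sum_{i<j\le k}g(y_i,y_j)=\tfrac12\Big(\|Q_k\|_F^2-k(1-1/p)\Big).
$$
Thus $W$ is a centered frame potential. Tyler's equation says that
$$
\sum_{i=1}^nq(t_i)=0. \tag{2}
$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $d_{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Limits are taken along sequences of $(n,k,p,\Omega)$, with $\Omega$ arbitrary. Constants $C$ are fixed along the sequence but may change from line to line.

## III. Problem Formulation and State of the Art

### A. Main Goal

Let $P_{n,k}$ be the law of $(t_1,\dots,t_k)$. We study
$$
\Delta=\inf_\pi\ d_{TV}\Big(P_{n,k},\int\mu^k\,\pi(d\mu)\Big),
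$$
where $\pi$ ranges over all probability measures on the set of laws on $\mathbb S^{p-1}$. Taking marginals shows that $\Delta$ is nondecreasing in $k$. Every scheme that draws i.i.d. vectors from a possibly random law, such as a bootstrap, misstates the probability of some event by at least $\Delta$.

### B. Known Results

Sampling with replacement from $t_1,\dots,t_n$ gives the general bound [2], [3]
$$
\Delta\le1-\prod_{i<k}(1-i/n). \tag{3}
$$
We also use the following published estimates.

**Lemma 1.** Let $\Omega=I$.

1. ([14, Theorem 1.1].) If $p/n\to0$, then $\|T-I\|=O_P(\sqrt{p/n})$.
2. ([12, Theorem 2.3].) Let $p/n\to y\in(0,1)$, and let the $w_i$ be the directions of i.i.d. standard Gaussian vectors $G_i$. Then $\|T-\frac1n\sum_iG_iG_i^\top\|\to0$ in probability.
3. ([16, Theorem 5.39].) With probability at least $1-2e^{-m}$, we have $\|\sum_{i\le m}w_iw_i^\top\|\le C(m+p)/p$.

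## IV. Problem Reformulation and Auxiliary Results

### A. Methodology

By (2), the mean of $W$ under $P_{n,k}$ is $-\binom k2\frac{1-1/p}{n-1}$. Under $\mu^k$ it is $\binom k2\|\int q\,d\mu\|_F^2\ge0$. This is the classical obstruction to extending a negatively correlated sequence.

The gap between the means does not determine $\Delta$. An i.i.d. sample can typically have negative $W$ and restore the mean through rare, nearly parallel pairs. We show that the number of such pairs is asymptotically Poisson, so that lowering $W$ by $\lambda$ in this way costs a factor $e^{-\lambda}$ in probability. The other ways of making $W$ small are excluded by four conditions on the Gram matrix.

### B. The Law of the Whitened Vectors

**Proposition 1.** Suppose that $k\to\infty$, $p=O(k)$ and $kp=O(n-k)$. Put
$$
U=\frac{p(p+2)}{2(n-k)}\,W,
$$
and let $\Pi_R$ be the probability measure proportional to $e^{-U}1\{|U|\le R\}\,\sigma^k$. Then, for all sufficiently large fixed $R$,
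$$
\limsup d_{TV}(P_{n,k},\Pi_R)\le C/R .
$$

The density of $\Pi_R$ is bounded for fixed $R$. Hence, under these assumptions, an event whose $\sigma^k$-probability tends to one also has $P_{n,k}$-probability tending to one.

### C. A Bound for Arbitrary I.I.D. Samples

**Definition 1.** Fix $J_k>0$, $v\in\{0,1\}$ and $\varepsilon=\varepsilon_k>0$. Let $A$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $J_k\,g(y_i,y_j)$. The *regular event* $\mathcal T$ is
$$
\|A\|\le\varepsilon,\qquad \|A\mathbf 1\|_\infty\le\varepsilon,\qquad \big|\|A\|_F^2-2v\big|\le\varepsilon,\qquad \big|\|A\mathbf 1\|^2-2v\big|\le\varepsilon .
$$

Let $\Phi_v$ be the distribution function of $\mathcal N(0,v)$, so that $\Phi_0=1_{[0,\infty)}$.

**Proposition 2.** Suppose that $k\to\infty$, $\varepsilon_k\to0$ and $J_k\to J\in[0,\infty)$. Then, for every $\tau\in\mathbb R$,
$$
\limsup\ \sup_\mu\ \mu^k\big(\mathcal T\cap\{J_kW\le-\tau\}\big)\le\sup_{\lambda\ge0}e^{-\lambda}\,\Phi_v(J\lambda-\tau),
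$$
where $\mu$ ranges over all laws on $\mathbb S^{p-1}$.

**Lemma 2.** Let $p,k\to\infty$. In each case below, the claim holds for a suitable sequence $\varepsilon_k\to0$.

1. Take $J_k=p/k$ and $v=1$. Under $\sigma^k$, the probability of $\mathcal T$ tends to one and $J_kW\Rightarrow\mathcal N(0,1)$.
2. Suppose that $k/p\to0$ and $k^2/(2n)\to a\in(0,\infty)$. Take $J_k=1$ and $v=0$. Under $P_{n,k}$, the probability of $\mathcal T$ tends to one and $W\to-a$ in probability.

## V. The Distance to I.I.D. Mixtures

The ratio $\varphi/\Phi$ decreases strictly from $\infty$ to $0$. For $s>0$, let $z$ be the solution of $\varphi(z)/\Phi(z)=s$. For $b\ge0$, put
$$
\beta^*=\max\Big\{0,\ b+s+z-\sqrt{(s+z)^2+2sb}\Big\},
$$
$$
D(b,s)=\begin{cases}2\Phi(b/2)-1,&\beta^*=0,\\[2pt] \Phi(b-\beta^*+z)-e^{-s\beta^*}\Phi(z),&\beta^*>0.\end{cases}
$$

**Theorem 1 (Growing dimension).** Let $p\to\infty$ and $n>p$.

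1. If $k/p\to0$ and $k^2/(2n)\to a<\infty$, then $\Delta\to1-e^{-a}$.
2. If $k/p\to s\in(0,\infty)$ and $kp/(2n)\to b<\infty$, then $\Delta\to D(b,s)$.
3. If $k/p\to\infty$ and $kp/(2n)\to b<\infty$, then $\Delta\to2\Phi(b/2)-1$.
4. If $k\min(k,p)/n\to\infty$, then $\Delta\to1$.

In case 1 the limit is attained by sampling with replacement from $t_1,\dots,t_n$. In case 3, and in case 2 with $\beta^*=0$, it is attained by $\sigma^k$. In case 2 with $\beta^*>0$, it is attained by sampling with replacement from a Tyler-whitened sample of size $N\sim nb/\beta^*$, and $b/\beta^*>1$.

*Proof. Case 1.* The upper bound is (3). For $a>0$, take $0<\tau<a$, $J_k=1$ and $v=0$. By Lemma 2, the event $\mathcal T\cap\{W\le-\tau\}$ has $P_{n,k}$-probability tending to one. By Proposition 2, every mixture gives it probability at most $e^{-\tau}+o(1)$. Let $\tau\uparrow a$.

*Cases 2 and 3, upper bound.* Put $X=-pW/k$, so that $U=-(b+o(1))X$. Under $\sigma^k$ we have $X\Rightarrow\mathcal N(0,1)$. Letting $R\to\infty$ in Proposition 1 gives
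$$
X\Rightarrow\mathcal N(b,1)\ \text{ under }P_{n,k},\qquad d_{TV}(P_{n,k},\sigma^k)\to2\Phi(b/2)-1 .
$$
This settles $b=0$, so assume $b>0$.

In case 2, take $0<\beta\le b$ and $N=\lceil kp/(2\beta)\rceil$. Draw $k$ times with replacement from a whitened sample of size $N$. The resulting law is an i.i.d. mixture. With probability $e^{-s\beta}+o(1)$ no index is repeated, and conditionally on this event the draws have law $P_{N,k}$. Applying Proposition 1 to both $n$ and $N$ yields
$$
\liminf(1-\Delta)\ge\int\min\big\{\varphi(x-b),\,e^{-s\beta}\varphi(x-\beta)\big\}\,dx. \tag{4}
$$
The law $\sigma^k$ gives (4) for $\beta=0$.

*Cases 2 and 3, lower bound.* Take $J_k=p/k$ and $v=1$. By Lemma 2 and Proposition 1, $P_{n,k}(\mathcal T\cap\{X\ge\tau\})\to\Phi(b-\tau)$.

In case 3 we have $J=0$. Every mixture then gives this event probability at most $\Phi(-\tau)+o(1)$, and $\tau=b/2$ proves the claim.

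In case 2 we have $J=1/s$. Writing $\lambda=s\beta$ in Proposition 2 gives, for every $\tau$,
$$
\limsup(1-\Delta)\le\sup_{\beta\ge0}\Gamma(\tau,\beta),\qquad \Gamma(\tau,\beta)=\Phi(\tau-b)+e^{-s\beta}\Phi(\beta-\tau). \tag{5}
$$
For $\beta<b$, the two functions in (4) cross only at
$$
\tau(\beta)=\frac{b+\beta}2-\frac{s\beta}{b-\beta},
$$
so the integral in (4) equals $\Gamma(\tau(\beta),\beta)$. For fixed $\tau$, logarithmic differentiation of $e^{-s\beta}\Phi(\beta-\tau)$ shows that the unique maximizer in (5) is $(\tau+z)_+$. Hence (4) and (5) match if $\beta=(\tau(\beta)+z)_+$.

If $b+2z\le0$, then $\beta=0$ solves this equation. Otherwise we need $\beta=\tau(\beta)+z$, which reads
$$
(b-\beta)^2+2(s+z)(b-\beta)-2sb=0 .
$$
The positive root $b-\beta$ is smaller than $b$ exactly when $b+2z>0$. In both situations the solution is $\beta^*<b$, and $1-\Gamma(\tau(\beta^*),\beta^*)=D(b,s)$. We have also shown that
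$$
1-D(b,s)=\max_{0\le\beta\le b}\int\min\big\{\varphi(x-b),\,e^{-s\beta}\varphi(x-\beta)\big\}\,dx. \tag{6}
$$

*Case 4.* Fix $L>0$ and choose $k'\le k$ with $k'\min(k',p)/(2n)\to L$. Along a subsequence, $k'$ falls under case 1 with $a=L$, case 2 with $\min(b,sb)=L$, or case 3 with $b=L$. Each limit is at least $1-\max\{e^{-L/2},2\Phi(-L/4)\}$. In case 2 this follows by splitting (6) at $\beta=b/2$. Now use monotonicity in $k$ and let $L\to\infty$. ∎

The next theorem covers the asymptotic setting of [1].

**Theorem 2 (Fixed dimension).** Let $p\ge2$ be fixed, $n\to\infty$ and $k/n\to\gamma\in[0,1]$. Then both $\Delta$ and $d_{TV}(P_{n,k},\sigma^k)$ converge to
$$
d_{TV}\big(\mathcal N(0,(1-\gamma)I_d),\ \mathcal N(0,I_d)\big).
$$

*Proof.* Both distances are monotone in $k$, and the claimed limit is continuous on $[0,1]$. It therefore suffices to treat $0<\gamma<1$.

Put $\tilde q=\sqrt{p(p+2)/2}\,q$ and $Y=k^{-1/2}\sum_{i\le k}\tilde q(y_i)$. Then $U=\frac{k}{2(n-k)}(\|Y\|_F^2-d)$, and $Y\Rightarrow\mathcal N(0,I_d)$ under $\sigma^k$. Proposition 1 gives $Y\Rightarrow\mathcal N(0,(1-\gamma)I_d)$ under $P_{n,k}$. It also gives the stated limit of $d_{TV}(P_{n,k},\sigma^k)$.

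For the lower bound, let $\mathcal B$ be the centered ball on which the first Gaussian density exceeds the second. Consider the event
$$
Y\in\mathcal B,\qquad\Big\|\frac1k\sum_{i\le k}\tilde q(y_i)\otimes\tilde q(y_i)-\mathrm{Id}\Big\|\le k^{-1/4}.
$$
Its $P_{n,k}$-probability tends to $\mathcal N(0,(1-\gamma)I_d)(\mathcal B)$.

Suppose that its probability under a sequence $\mu^k$ stays bounded away from zero. Since $\tilde q$ is bounded, Chebyshev's inequality forces its mean under $\mu$ to tend to $0$ and its covariance to tend to $\mathrm{Id}$. Hence $Y-\mathbb EY\Rightarrow\mathcal N(0,I_d)$, and the probabilities of balls converge uniformly. By Anderson's inequality, translating $\mathcal B$ cannot increase its Gaussian measure. The event thus has probability at most $\mathcal N(0,I_d)(\mathcal B)+o(1)$, uniformly in $\mu$. ∎

**Corollary 1.** Along any sequence with $n>p\ge2$ and $n\to\infty$,
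$$
\Delta\to0\quad\Longleftrightarrow\quad k\min(k,p)=o(n).
$$

*Proof.* Every subsequence has a further subsequence covered by Theorem 1 or 2. The limit there is zero exactly when $k\min(k,p)/n\to0$. For case 2 of Theorem 1, this follows from (6). ∎

## VI. Comparison to Other Approximations

The two standard approximations of $P_{n,k}$ are the uniform law $\sigma^k$ and sampling with replacement from the whitened sample itself. In case 2 of Theorem 1, their limiting errors are $2\Phi(b/2)-1$ and $1-e^{-sb}$. They correspond to $\beta=0$ and $\beta=b$ in (6).

Let $b>0$. Since the maximizer in (5) is unique, the second approximation is never optimal in this regime. The first is optimal exactly when $b+2z\le0$, that is, when $s\ge\varphi(b/2)/\Phi(-b/2)$. The table evaluates the limits at $b=2$.

| $k$ | $n$ | Uniform law | Resampling | Best mixture | $N/n$ |
|---|---|---|---|---|---|
| $p/2$ | $p^2/8$ | 0.68 | 0.63 | 0.52 | 1.6 |
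| $p$ | $p^2/4$ | 0.68 | 0.86 | 0.65 | 3.5 |
| $2p$ | $p^2/2$ | 0.68 | 0.98 | 0.68 | $\infty$ |

## VII. Conclusion

Under the null hypothesis, Tyler-whitened directions are asymptotically an i.i.d. mixture exactly when their number is $o(\max\{\sqrt n,\,n/p\})$. In fixed dimension, any prescribed $o(n)$ of them are jointly close to uniform in total variation, and no positive fraction of them is close to any mixture. When $n=o(p^2)$, the limiting distance is the one given by exchangeability alone. Limit theorems for particular statistics may hold beyond these ranges, but they cannot come from a total variation approximation by i.i.d. mixtures. We have not determined the rate at which $\Delta$ vanishes below the threshold.

## Appendix

Symbols introduced inside a proof are local to it. The *matrix of a kernel* $f$ has zero diagonal and off-diagonal entries $f_{ij}=f(y_i,y_j)$.

**Lemma 3.** Let $y_1,\dots,y_k$ be i.i.d. from $\mu$, and let $f$ be a bounded symmetric kernel with $\int f(x,y)\,\mu(dy)=0$. Both may depend on $k$. Suppose that $k\to\infty$, $k^2\mathbb Ef_{12}^2\to2v$, and that
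$$
\alpha_1=k^2\mathbb Ef_{12}^4,\qquad \alpha_2=k^3\mathbb Ef_{12}^2f_{13}^2,\qquad \alpha_3=k^4\mathbb Ef_{12}f_{23}f_{34}f_{41}
$$
tend to zero. Then $\sum_{i<j}f_{ij}\Rightarrow\mathcal N(0,v)$. Moreover, the matrix $F$ of $f$ satisfies, in probability,
$$
\|F\|\to0,\qquad\|F\mathbf 1\|_\infty\to0,\qquad\|F\|_F^2\to2v,\qquad\|F\mathbf 1\|^2\to2v .
$$

*Proof.* For $v>0$ the first claim is de Jong's theorem [17, Proposition 3.2]. For $v=0$ it follows from Chebyshev's inequality. Direct expansion gives
$$
\mathbb E\operatorname{tr}F^4\le\alpha_1+2\alpha_2+\alpha_3,\qquad \mathbb E\sum_i(F\mathbf 1)_i^4\le\alpha_1+3\alpha_2,\qquad \operatorname{Var}\|F\|_F^2\le C(\alpha_1+\alpha_2).
$$
Finally, $\|F\mathbf 1\|^2-\|F\|_F^2$ is the sum of $f_{ij}f_{il}$ over distinct $i,j,l$. Two such terms are orthogonal unless they use the same three indices or form a four-cycle. The second moment of the sum is therefore at most $C(\alpha_2+\alpha_3)$. ∎

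### Proof of Lemma 2

*Part 1.* Apply Lemma 3 to $f=pg/k$. Under $\sigma$ we have $\mathbb Eg_{12}^2=\frac{2(p-1)}{p^2(p+2)}$ and $\mathbb Eg_{12}^4\le Cp^{-4}$. Hence $v=1$ and $\alpha_1+\alpha_2\le C/k$. The integral operator with kernel $pg$ has the single nonzero eigenvalue $2/(p+2)$, with multiplicity $d$. So $\alpha_3\le C/p^2$.

*Part 2.* Take $\Omega=I$ and note that $n=o(p^2)$. We first show that
$$
\frac1n\sum_{i\ne j\le n}(t_i^\top t_j)^4\to0\quad\text{in probability.} \tag{7}
$$
Pass to a subsequence with $n/p\to c\in[1,\infty]$. By (2), $\sum_{j\ne i}(t_i^\top t_j)^2=n/p-1$ for every $i$. This settles $c=1$.

For $1<c<\infty$, it suffices to prove $\max_{i\ne j}|t_i^\top t_j|\to0$. Use Lemma 1(2), and put $\hat S=\frac1n\sum G_iG_i^\top$. With probability tending to one, the least eigenvalue of $\hat S$ is bounded away from zero and $\max_i\|G_i\|^2\le2n$. Hence
$$
\max_{i,j}\tfrac1n\big|G_i^\top(T^{-1}-\hat S^{-1})G_j\big|\to0 .
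$$
The matrix $(\frac1nG_i^\top\hat S^{-1}G_j)_{ij}$ is a uniformly random projection of rank $p$. By concentration on the sphere, polarization and a union bound, its entries are uniformly within $o_P(1)$ of those of $\frac pnI_n$. Normalizing by the diagonal entries gives the claim.

For $c=\infty$, put $E=T^{-1}-I$. With probability tending to one, $|t_i^\top t_j|\le2|w_i^\top w_j|+2|w_i^\top Ew_j|$ for all $i,j$. We have $\sum_{i\ne j}(w_i^\top w_j)^4=O_P(n^2/p^2)$. By Lemma 1,
$$
\sum_{i,j}(w_i^\top Ew_j)^4\le\|E\|^2\sum_{i,j}(w_i^\top Ew_j)^2\le p\,\|E\|^4\Big\|\sum_iw_iw_i^\top\Big\|^2=O_P(p).
$$
Both sums are $o_P(n)$, which proves (7).

Now condition on the unordered whitened sample. Then $t_1,\dots,t_k$ are drawn from it without replacement. For $i\ne j$, put $\tilde g_{ij}=g(t_i,t_j)+\frac{1-1/p}{n-1}$. By (2), $\sum_{j\ne i}\tilde g_{ij}=0$, where $j$ runs up to $n$. With conditional expectations and $\varsigma=\mathbb E\tilde g_{12}^2$, this gives
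$$
\mathbb E\tilde g_{12}=0,\qquad \mathbb E\tilde g_{12}\tilde g_{13}=-\frac{\varsigma}{n-2},\qquad \mathbb E\tilde g_{12}\tilde g_{34}=\frac{2\varsigma}{(n-2)(n-3)} .
$$
By (7), $k^2\varsigma\to0$ in probability. Thus $\mathbb EW\to-a$ and $\operatorname{Var}W\le k^2\varsigma\to0$. Both $\mathbb E\|A\|_F^2$ and $\mathbb E\|A\mathbf 1\|^2$ are at most $k^2\varsigma+k^3/(n-1)^2$, which tends to zero. ∎

### Proof of Proposition 2

Take any sequence of laws $\mu$. Passing to a subsequence, we may assume that $\mu^k(\mathcal T)\ge\delta>0$, since otherwise there is nothing to prove. Constants may depend on $\delta$.

Let $\mathcal E$ be a permutation invariant event of probability at least $\delta'$. The variables $\mathbb P(\mathcal E\mid y_i)-\mathbb P(\mathcal E)$ are projections of $1_{\mathcal E}-\mathbb P(\mathcal E)$ onto orthogonal subspaces. Each therefore has variance at most $1/(4k)$, and so
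$$
\mu\{x:\ \mathbb P(\mathcal E\mid y_1=x)<\delta'/2\}\le\frac1{k\delta'^2}. \tag{8}
$$

**Step 1: removing exceptional points.** Put
$$
h=J_kg,\qquad \bar h=h\,1\{|h|\le\varepsilon\},\qquad \iota=1\{|h|>\varepsilon\},\qquad m=\bar h^2+\iota\le1 .
$$
On $\mathcal T$ all the $\iota_{ij}$ vanish and $\sum_{i<j}m_{ij}\le2$.

Apply (8) to $\mathcal T$, and let $K_1$ be the complement of the exceptional set. For $x\in K_1$, the sum $\sum_{j\ge2}m(x,y_j)$ is at most $2$ with probability at least $\delta/2$. Its variance is at most its mean, so $k\int m(x,y)\,\mu(dy)\le C$.

It follows that the variance of $\sum_{i<j}m_{ij}1\{y_i,y_j\in K_1\}$ is at most $C$ times its mean. This sum is at most $2$ on $\mathcal T$, so its mean is bounded. By Markov's inequality, the set
$$
K_2=\Big\{x\in K_1:\ k\int_{K_1}m(x,y)\,\mu(dy)\le\sqrt\varepsilon\Big\}
$$
has $\mu(K_2^c)\le C/(k\sqrt\varepsilon)$.

Consider any $K\subset K_2$ with $\mu(K^c)\le C/(k\sqrt\varepsilon)$. Let $f=\bar h\,1_{K\times K}$, let $F$ be its matrix, and put $u(x)=(k-1)\int f(x,y)\,\mu(dy)$. Let $\mathcal T'$ be the part of $\mathcal T$ on which at most $\varepsilon^{-2/3}$ sample points lie outside $K$. Then $\mathbb P(\mathcal T\setminus\mathcal T')\to0$.

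On $\mathcal T'$, the matrix $F$ is obtained from $A$ by setting at most $\varepsilon^{-2/3}$ rows and the corresponding columns to zero. Since $\|A\|\le\varepsilon$ and $\|A\mathbf 1\|_\infty\le\varepsilon$,
$$
\|F\|\le\varepsilon,\qquad \|A-F\|_F+\|(A-F)\mathbf 1\|\le4\varepsilon^{2/3},\qquad |\mathbf 1^\top(A-F)\mathbf 1|\le3\varepsilon^{1/3}. \tag{9}
$$
So on $\mathcal T'$, the matrix $F$ satisfies the four conditions of Definition 1 with $o(1)$ in place of $\varepsilon$.

First take $K=K_2$ and apply (8) to $\mathcal T'$. Given $y_1=x$, the row sum $(F\mathbf 1)_1$ has mean $u(x)$ and variance at most $\sqrt\varepsilon$. For $x$ outside a set of measure $C/k$, this row sum is $o(1)$ with probability at least $\delta/4$. Hence $u(x)=o(1)$ uniformly in such $x$.

Remove that set from $K_2$ to obtain the final $K$. By the Cauchy–Schwarz inequality, this changes $u$ on $K$ by at most $C\varepsilon^{1/4}$. From now on $f,F,u,\mathcal T'$ refer to the final $K$, and $\iota$ is also set to zero outside $K\times K$. We have
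$$
\|f\|_\infty+\|u\|_\infty+\sup_xk\!\int(f^2+\iota)(x,y)\,\mu(dy)\to0,\qquad k^2\mathbb E(f_{12}^2+\iota_{12})\le C. \tag{10}
$$

**Step 2: the Gaussian part.** By (10), $\operatorname{Var}\|F\|_F^2\to0$. Since $\mathbb P(\mathcal T')$ is bounded below, $k^2\mathbb Ef_{12}^2\to2v$.

Let $\mathcal F$ be the operator on $L^2(\mu)$ with kernel $kf$. Its Hilbert–Schmidt norm is bounded. We claim that $\|\mathcal F\|\to0$. If not, then along a subsequence it has an eigenvalue $\theta$ bounded away from zero, with unit eigenfunction $\psi$. The equation $\psi=\theta^{-1}\mathcal F\psi$ and (10) give $\|\psi\|_\infty=o(\sqrt k)$. Consequently $\frac1k\sum_i\psi(y_i)^2\to1$ in probability. The variable $\frac1k\sum_{i\ne j}f_{ij}\psi(y_i)\psi(y_j)$ has mean $\theta+o(1)$ and variance at most
$$
C\big(\|\psi\|_\infty^4\,\mathbb Ef_{12}^2+\|\psi\|_\infty^2/k\big)\to0 .
$$
Hence $\|F\|\ge|\theta|-o_P(1)$, contradicting (9).

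Put $\bar u=\int u\,d\mu$ and
$$
\tilde f(x,y)=f(x,y)-\frac{u(x)+u(y)-\bar u}{k-1}.
$$
This kernel integrates to zero in each variable, and $\|\tilde f-f\|_\infty=o(1/k)$. The operator with kernel $k\tilde f$ is a compression of $\mathcal F$. By (10) and $\|\mathcal F\|\to0$, Lemma 3 applies to $\tilde f$. Write $\tilde F$ for its matrix and $\tilde W=\sum_{i<j}\tilde f_{ij}$.

**Step 3: the linear part vanishes.** Let $\mathbf u=(u(y_i))_{i\le k}$ and $\Upsilon=k\int u^2d\mu$. We have
$$
(F\mathbf 1)_i=(\tilde F\mathbf 1)_i+u(y_i)+\frac1{k-1}\sum_{j\ne i}(u(y_j)-\bar u).
$$
The last terms form a vector of norm $o_P(1)$. Moreover,
$$
\operatorname{Var}\|\mathbf u\|^2\le\|u\|_\infty^2\Upsilon,\qquad \mathbb E(\mathbf u^\top\tilde F\mathbf 1)^2\le2\|u\|_\infty^2\,k^2\mathbb E\tilde f_{12}^2+\|\mathcal F\|^2\Upsilon .
$$
Together with Lemma 3, these give $\|\tilde F\mathbf 1+\mathbf u\|^2=2v+\Upsilon+o_P(1+\Upsilon)$. Since $\|F\mathbf 1\|^2=2v+o(1)$ on $\mathcal T'$, we conclude that $\Upsilon\to0$. Therefore
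$$
\sum_{i<j}f_{ij}=\binom k2\mathbb Ef_{12}+\tilde W+\sum_i(u(y_i)-\bar u)=\binom k2\mathbb Ef_{12}+\tilde W+o_P(1). \tag{11}
$$

**Step 4: the Poisson part.** Let $L=\sum_{i<j}\iota_{ij}$. By (10), we may assume that $\mathbb EL\to\lambda<\infty$. Since $g\le1$, we have $h\le f+J_k\iota$ on $K\times K$. Also $\iint_{K\times K}h\,d\mu^2=J_k\|\int_Kq\,d\mu\|_F^2\ge0$. Hence
$$
\binom k2\mathbb Ef_{12}\ge-J\lambda-o(1). \tag{12}
$$

Let $\zeta\ge0$ be bounded and Lipschitz, and fix $r$. Expand $\binom Lr$ as a sum over graphs with $r$ edges, and bound each expectation using a spanning forest. By (10), after summing over labels, the first edge of a component contributes $O(1)$ and every further vertex contributes $o(1)$. So only matchings contribute in the limit.

Condition on the $2r$ points of a matching. By (10), the terms of $\tilde W$ that involve them have a sum with second moment $o(1)$, uniformly in their values. Thus
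$$
\mathbb E\Big[\binom Lr\zeta(\tilde W)\Big]\to\frac{\lambda^r}{r!}\int\zeta\,d\Phi_v .
$$
The Bonferroni inequalities now give $\mathbb E[1\{L=0\}\zeta(\tilde W)]\to e^{-\lambda}\int\zeta\,d\Phi_v$.

On $\mathcal T'\cap\{J_kW\le-\tau\}$ we have $L=0$. By (9), (11) and (12), we also have $\tilde W\le J\lambda-\tau+o_P(1)$ there. The limiting probability is therefore at most $e^{-\lambda}\Phi_v(J\lambda-\tau)$. ∎

### Proof of Proposition 1

We take $\Omega=I$ and prove the approximation conditionally on $T$. The general case follows because the matrix (1) is a function of $T_w$ and $\Pi_R$ is orthogonally invariant. The argument is an integration by parts in the spirit of Stein's method.

The assumptions give $p\le Ck$, $kp\le Cn$ and $n\le C(n-k)$, which we use freely. Put $\ell=\log k$.

**Step 1: the conditional density.** For $Z\in\mathbb V$, define a vector field $\xi_Z$ on the sphere and a positive semidefinite operator $\Lambda(x)$ on $\mathbb V$ by
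$$
\xi_Z(x)=Zx-(x^\top Zx)x,\qquad \langle Z',\Lambda(x)Z\rangle=\xi_Z^\top\xi_{Z'}=x^\top ZZ'x-\langle q(x),Z\rangle\langle q(x),Z'\rangle .
$$
Then $\operatorname{div}\xi_Z=-p\langle Z,q\rangle$, and the derivative of $q$ along $\xi_Z$ is $2\Lambda Z$. Also $\operatorname{tr}\Lambda\le p$ and $\|\Lambda(x)Z\|_F\le\|Zx\|$.

Write $q_i=q(t_i)$, $\Lambda_i=\Lambda(t_i)$, $Q=\sum_{i\le n}q_i$ and $H=\sum_{i\le n}\Lambda_i$. Put $E=T-I\in\mathbb V$ and $e_i=\langle E,q_i\rangle$. For points in general position, $H\succ0$, because a matrix having all of them as eigenvectors is scalar. Let $\delta(Q)\,d\sigma^n$ denote the coarea measure on the manifold $\{Q=0,\ H\succ0\}$.

The conditional law of $(t_1,\dots,t_n)$ given $T$ is
$$
d\nu_T\propto\rho\,\delta(Q)\,d\sigma^n,\qquad \rho=\det H\ \prod_{i=1}^n(1+e_i)^{-p/2}. \tag{13}
$$
Indeed, $(T,t)\mapsto(T^{1/2}t_i/\|T^{1/2}t_i\|)_i$ is a bijection on configurations in general position. For fixed $T$, the underlying map of $(\mathbb S^{p-1})^n$ has Jacobian $(\det T)^{n/2}\prod_i(1+e_i)^{-p/2}$. Pulled back through this map, a variation of $T$ moves all points by $\xi_Z$ plus a common rotation. Here $Z$ is the traceless symmetric part of $T^{-1/2}d(T^{1/2})$, and $dT\mapsto Z$ is an isomorphism depending only on $T$. Rotations preserve $\{Q=0\}$, while $\xi_Z$ changes $Q$ by $2HZ$. This contributes the factor $\det H$ and proves (13).

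**Step 2: a cutoff.** Put
$$
S=\sum_{i\le k}t_it_i^\top,\qquad S'=\sum_{j>k}t_jt_j^\top,\qquad M=\sum_{j>k}q_j\otimes q_j,\qquad K=\sum_{j>k}\Lambda_j .
$$
Then
$$
\langle Z',KZ\rangle=\operatorname{tr}(S'ZZ')-\langle Z',MZ\rangle, \tag{14}
$$
and $S'=\frac{n-k}pI-Q_k\preceq\frac npI$ on $\{Q=0\}$. For a large constant $C_1$, define
$$
F_1=\frac{\|S\|^{1/2}}{C_1\sqrt{k/p}},\qquad F_2=\frac{\|Q_k\|_F}{\ell\sqrt k},
$$
$$
F_3=\frac{k^{1/4}p}{n}\Big\|M-\frac{2(n-k)}{p(p+2)}\mathrm{Id}\Big\|,\qquad F_4=\frac{\sqrt n}{\ell^2k^{7/8}}\Big(\sum_{i\le k}e_i^2\Big)^{1/2}.
$$
We claim that, with probability tending to one, $\|E\|\le\ell\sqrt{p/n}$ and $\max_rF_r\le1$. Lemma 1 handles $E$ and $F_1$. For $F_2$, exchangeability and (2) give $\mathbb E\|Q_k\|_F^2\le k$.

For $F_3$, let $X_j=q(w_j)\otimes q(w_j)-\frac2{p(p+2)}\mathrm{Id}$. These operators are independent and centered, with $\mathbb EX_j^2\preceq\mathrm{Id}/d$. Hence
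$$
\mathbb E\operatorname{tr}\Big(\sum_{j>k}X_j\Big)^4\le Cn+3n^2/d,
$$
and so $\frac pn\|\sum_{j>k}X_j\|=O_P(k^{-1/2})$. Next,
$$
|t_j^\top Zt_j-w_j^\top Zw_j|\le C\|E\|\,(\|Zt_j\|+\|Zw_j\|).
$$
Both $\sum t_jt_j^\top$ and $\sum w_jw_j^\top$ have norm at most $Cn/p$. Replacing $w_j$ by $t_j$ therefore changes $\sum_{j>k}q\otimes q$ by at most $C\|E\|n/p$ in norm. Thus $F_3\to0$ in probability.

The same argument over all $n$ points gives, with probability tending to one,
$$
\Big\|\sum_{i\le n}q_i\otimes q_i\Big\|\le C\frac np\Big(\frac1p+k^{-1/4}\Big)\le\frac{Cnk^{3/4}}{p^2}.
$$
As $\|E\|_F^2\le\ell^2p^2/n$, this implies $\sum_{i\le n}e_i^2\le C\ell^2k^{3/4}$. Exchangeability and Markov's inequality then give $F_4\le1$ with probability tending to one. This proves the claim.

Fix $T$ with $\|E\|\le\ell\sqrt{p/n}$, and set
$$
\chi=\min\{1,(2-\max_rF_r)_+\},\qquad \eta=\ell^4k^{-1/8}+\nu_T(\chi<1).
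$$
As a function of $T$, $\eta$ tends to zero in probability. On the support of $\chi$ in $\{Q=0\}$, (14) and $H\succeq K$ give
$$
\Big\|K-\frac{n-k}{p+2}\mathrm{Id}\Big\|\le\frac{Cn}{pk^{1/4}},\qquad \|H^{-1}\|\le\|K^{-1}\|\le\frac{Cp}n,\qquad \|M\|\le\min\Big\{\frac np,\frac{Cnk^{3/4}}{p^2}\Big\}. \tag{15}
$$

**Step 3: integration by parts.** Let $V$ be a smooth vector field on $(\mathbb S^{p-1})^k$. Extend it to a field $\tilde V$ on $\{K\succ0\}\subset(\mathbb S^{p-1})^n$ by moving each $t_j$, $j>k$, with velocity $\xi_B(t_j)$, where
$$
B=-\tfrac12K^{-1}\dot Q_k .
$$
A dot denotes the derivative along the field. By construction, $\dot Q=0$.

All derivatives below are linear in the value of $V$, so we estimate them for $\|V\|\le1$. On the support of $\chi$,
$$
\|\dot Q_k\|_F\le2\|S\|^{1/2}\le C\sqrt{k/p},\qquad \|B\|_F\le\frac{C\sqrt{kp}}n,\qquad \sum_{j>k}\|\dot t_j\|^2\le\sum_{j>k}\|Bt_j\|^2\le\frac{Ck}n. \tag{16}
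$$
Let $(Z_\alpha)$ be an orthonormal basis of $\mathbb V$. Let $\partial_\alpha$ differentiate along $\xi_{Z_\alpha}$ in the last $n-k$ points. On $\{Q=0\}$,
$$
\operatorname{div}\tilde V+\frac{\dot\rho}\rho=\operatorname{div}V+p\langle B,Q_k\rangle+\sum_\alpha\langle Z_\alpha,\partial_\alpha B\rangle+\operatorname{tr}(H^{-1}\dot H)-\frac p2\sum_{i\le n}\frac{\dot e_i}{1+e_i}.
$$
We estimate the last four terms in order.

(a) We have $\dot W=\langle Q_k,\dot Q_k\rangle$. By (15) and (16),
$$
p\langle B,Q_k\rangle=-\frac p2\langle K^{-1}Q_k,\dot Q_k\rangle=-\dot U+O(\sqrt p\,\ell k^{-1/4}).
$$

(b) We have $\partial_\alpha B=-K^{-1}(\partial_\alpha K)B$ and $\partial_\alpha S'=2KZ_\alpha$. At the point considered, choose the $Z_\alpha$ to be eigenvectors of $K$. The first term of (14) then contributes $-2\operatorname{tr}(\sum_\alpha Z_\alpha^2B)$. This is zero, because $\sum_\alpha Z_\alpha^2$ is scalar by orthogonal invariance and $B$ is traceless. The second term of (14) contributes
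$$
2\sum_{j>k}\Big(\operatorname{tr}(K^{-1}\Lambda_j)\langle q_j,B\rangle+\langle K^{-1}q_j,\Lambda_jB\rangle\Big).
$$
By the Cauchy–Schwarz inequality, its absolute value is at most
$$
C\frac{p^2}n\sqrt{n\|M\|}\,\|B\|_F+C\frac{p\sqrt k}n\le C\sqrt p\,k^{-1/8}.
$$

(c) Since $\sum_{i\le n}t_it_i^\top$ is constant along $\tilde V$, we have $\operatorname{tr}(H^{-1}\dot H)=-2\sum_{i\le n}\langle H^{-1}q_i,\dot q_i\rangle$. Its absolute value is at most $C\frac pn\sum_i\|\dot t_i\|\le Cp\sqrt k/n\le Ck^{-1/2}$.

(d) Since $\sum_i\dot e_i=\langle E,\dot Q\rangle=0$, the last term equals $\frac p2\sum_ie_i\dot e_i/(1+e_i)$. We have $|\dot e_i|\le2\|E\|\|\dot t_i\|$ and $\sum_{j>k}e_j^2\le\|M\|\|E\|_F^2\le C\ell^2k^{3/4}$. Treating $i\le k$ and $i>k$ separately bounds the term by
$$
Cp\|E\|\Big(\frac{\ell^2k^{7/8}}{\sqrt n}+\ell k^{3/8}\sqrt{\frac kn}\Big)\le C\sqrt p\,\ell^3k^{-1/8}.
$$

For the cutoff, use $\|\dot M\|\le4\|M\|^{1/2}(\sum_{j>k}\|\dot t_j\|^2)^{1/2}$ and (16). Almost everywhere,
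$$
|\dot F_1|\le C\sqrt{\frac pk},\qquad |\dot F_2|\le\frac C{\ell\sqrt p},\qquad |\dot F_3|\le\frac{C\sqrt p\,k^{3/4}}n,\qquad |\dot F_4|\le\frac{C\sqrt p}{k^{7/8}} .
$$
Thus $|\dot\chi|\le C\sqrt p\,\ell^{-1}1\{0<\chi<1\}$ almost everywhere.

The field $\tilde V$ is tangent to every level set of $Q$. The divergence theorem therefore gives $\int\operatorname{div}(\chi\rho\tilde V)\,\delta(Q)\,d\sigma^n=0$. Let $\bar\nu$ be the marginal of $\chi\nu_T$ on the first $k$ points. For every smooth $V$, we obtain
$$
\Big|\int\big(\operatorname{div}V-\langle\nabla U,V\rangle\big)\,d\bar\nu\Big|\le C\eta\,\frac{\sqrt p}{\ell}\ \sup_{F_1,F_2\le2}\|V\|. \tag{17}
$$

**Step 4: identifying the law.** We have $\|\nabla W\|\le2\|S\|^{1/2}\|Q_k\|_F$ and $\|Q_k\|_F^2\le k+2W$. On $\{F_1,F_2\le2\}$ this gives
$$
\|\nabla U\|^2\le C(p+U_+),\qquad \|\nabla U\|\le C\ell\sqrt p .
$$
The kernel $g$ is a spherical harmonic of degree two in each variable, so $\operatorname{div}\nabla U=-4pU$. For smooth bounded $\psi$, take $V=\psi(U)\nabla U$ in (17) to get
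$$
\Big|\int\Big(4U\psi(U)+(\psi-\psi')(U)\,\frac{\|\nabla U\|^2}p\Big)d\bar\nu\Big|\le C\eta\|\psi\|_\infty. \tag{18}
$$
For $\psi=\tanh$, we have $\psi-\psi'\ge-2\cdot1_{(-\infty,1]}$. Hence (18) yields
$$
\int|U|\,d\bar\nu\le C. \tag{19}
$$

Now choose $L\to\infty$ so slowly that $\eta e^L\to0$ in probability, and restrict attention to $T$ with $\eta e^L\le1$. Take $\psi(u)=e^u/(1+e^{u-L})$, and put $\omega=\psi(U)\bar\nu$. Here $\psi-\psi'=e^{-L}\psi^2\ge0$, so (18) gives $\int U\,d\omega\le C$. Since $\psi(u)\le e^u$, it follows that $\int(1+U_+)\,d\omega\le C$.

Apply (17) to $\psi(U)V$ with $\|V\|\le1$, and use $e^{-L}\psi(u)\le CL^{-1/2}(1+u_+)^{1/2}$. This gives
$$
\Big|\int\operatorname{div}V\,d\omega\Big|\le\int e^{-L}\psi(U)\|\nabla U\|\,d\omega+C\eta e^L\sqrt p\le C\sqrt p\,\big(L^{-1/2}+\eta e^L\big).
$$
Thus $\omega$ has a density $f$ of bounded variation with respect to $\sigma^k$, and the right side bounds its variation.

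We now use Buser's inequality in Ledoux's dimension-free form [18]. On a compact manifold with nonnegative Ricci curvature, normalized volume and spectral gap $\lambda_1$,
$$
\int\Big|f-\int f\Big|\le C\lambda_1^{-1/2}\int\|\nabla f\|,
$$
with an absolute constant $C$. The inequality extends to functions of bounded variation by approximation. For $(\mathbb S^{p-1})^k$ we have $\lambda_1=p-1$. Therefore $\omega-c_T\sigma^k$ has total variation norm $o_P(1)$, where $c_T\le C$ is the mass of $\omega$.

Fix $R$. Since $1/\psi(u)=e^{-u}+e^{-L}$, the restriction of $\bar\nu$ to $\{|U|\le R\}$ is within $o_P(1)$ of a multiple of $\Pi_R$. By (19), this restriction is also within $\eta+C/R$ of the conditional law of $(t_1,\dots,t_k)$. The measure $\Pi_R$ is well defined for large $R$, because $\int U^2d\sigma^k\le C$. Comparing total masses shows that the conditional law is within $C/R+o_P(1)$ of $\Pi_R$. Averaging over $T$ completes the proof. ∎
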